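# The Number of Levels in Near-Optimal Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $t$-level auction compares each bid with $t$ thresholds and uses nothing else about it. This paper determines, up to constant factors, how much revenue such auctions give up in downward-closed single-parameter environments. With $n$ independent bidders and at most $k\ge2$ winners, the worst-case fraction of the optimal revenue that is lost is
$$\Theta\Big(\min\Big\{1,\frac{\log k}{t}\Big\}\cdot\min\Big\{1,\frac{\log n}{t}\Big\}\Big),$$
however large the range of the valuations. The $1/t^2$ rate known for a fixed number of bidders therefore does not hold uniformly in $n$, even with two winners. We prove that it does hold uniformly in matroid environments. When $\lambda=(\log k)/t$ is large, the worst-case fraction retained is $\Theta((\log\lambda)/\lambda)$. Our lower bounds apply to every mechanism with $t+1$ actions per bidder.

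## 1 Introduction

Morgenstern and Roughgarden [12] introduced $t$-level auctions to put simple and optimal auctions on a common scale. Each bidder faces $t$ thresholds, and the outcome depends only on how many of them each bid meets. Two errors govern the choice of $t$. The learning error grows with $t$, and the representation error, the revenue lost by the best auction in the class, shrinks with it. Later work has largely concerned learning (e.g., [5, 9, 10]). The available bounds on representation error come from rounding values or virtual values to a grid, and they deteriorate as the range of the valuations grows.

This paper asks what actually forces an auction to use many levels. The candidates are the range of the valuations, the number of bidders, and the feasibility constraint. We show that the range can be removed from the bounds altogether. For matroid constraints, so can the number of bidders. For general downward-closed constraints, the number of winners and the number of bidders both matter, in different ways.

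### 1.1 Our Contributions

Let $\rho(n,k,t)$ be the infimum, over downward-closed environments with at most $n$ bidders and at most $k$ winners and over product distributions, of the fraction of the optimal revenue earned by the best $t$-level auction.

**Theorem 1.1.** *Let $n\ge8$, $2\le k\le n$ and $t\ge1$, and put $\lambda=(\log k)/t$. With absolute implied constants,*
$$\text{(a)}\quad 1-\rho(n,k,t)=\Theta\Big(\min\Big\{1,\frac{\log k}{t}\Big\}\min\Big\{1,\frac{\log n}{t}\Big\}\Big),$$
$$\text{(b)}\quad \rho(n,k,t)=\Theta\Big(\frac{\log(2+\lambda)}{2+\lambda}\Big).$$

For $\epsilon$ below an absolute constant, the number of levels necessary and sufficient for a $1-\epsilon$ fraction of the optimal revenue is thus
$$\Theta\Big(\min\Big\{\frac{\log k}{\epsilon},\ \sqrt{\frac{\log k\,\log n}{\epsilon}}\Big\}\Big).$$

We strengthen this in four ways. First, the positive results hold with $\log k$ replaced by $\log(2p)$ in any intersection of $p$ matroids, whatever its rank. Second, in a single matroid the loss is at most $125/t^2$. Third, although Theorem 1.1 lets the score of a level depend on the bidder, $O((\log k)/\epsilon)$ levels also suffice for the original class of [12], whose scores are common and fixed in advance. This is tight for that class when $n$ is unrestricted. Fourth, the negative results hold for regular distributions and for all randomized mechanisms in which each bidder simultaneously takes one of $t+1$ actions.

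### 1.2 Related Work

For valuations in $[1,H]$, Morgenstern and Roughgarden [12] show that $O(\epsilon^{-1}+\log_{1+\epsilon}H)$ levels suffice in matroids. In general environments, which need not be downward-closed, they obtain additive error $\epsilon$ with $O(Hn^2/\epsilon)$ levels. The multiplicative rounding of Devanur, Huang and Psomas [5] uses $O(\epsilon^{-1}\log H)$ values per bidder. The rounding of Gonczarowski and Nisan [9] gives additive error $\epsilon$ with $O(kH/\epsilon)$ values. Our Lemma 3.2 is a form of their idea of resampling a bid within its interval.

Blumrosen, Nisan and Segal [3] prove that single-item auctions with $t$ possible bids have additive loss $\Theta(1/t^2)$ for any fixed number of bidders. Blumrosen and Feldman [2] extend the upper bound to multilinear objectives with fixed numbers of players and outcomes. Theorem 1.1 shows that, in general, the quadratic rate sets in only once $t$ exceeds $\log n$. We use the observation of these papers that threshold strategies are optimal.

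Feldman, Gkatzelis, Gravin and Schoepflin [7] study single-price clock auctions, which include our 1-level auctions. They obtain an $O(\log\log m)$ approximation to welfare when there are $m$ maximal feasible sets. A recent preprint [14] shows that the best ratio for general clock auctions is $\Theta(\log\log m/\log\log\log m)$, and its lower bound anticipates the case $t=1$ of Theorem 6.3. For larger $t$ the models differ, since a level auction may serve a bidder who fails one of her thresholds.

The notion of permeability is due to Dütting and Kesselheim [6]. Alaei, Fu, Haghpanah and Hartline [1] group types into $O(\log n)$ classes by their probability of service, and Fu et al. [8] place thresholds at quantiles of critical weights in matroids. Our partitions draw on both ideas.

## 2 Preliminaries

This section fixes notation and collects the facts we need. Throughout, $\log$ has base 2.

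**Bayesian Auction Design.** An environment is a downward-closed family $\mathcal X$ of subsets of $\{1,\dots,n\}$, with $n\ge2$. We may assume that every singleton is feasible. The *rank* is the largest size of a feasible set. For $w\in\mathbb R^n_{\ge0}$ write $w(S)=\sum_{i\in S}w_i$ and $f(w)=\max_{S\in\mathcal X}w(S)$.

Valuations $v_i\sim F_i$ are independent, each with a continuous positive density on a compact subinterval of $[0,\infty)$. Let $\bar\phi_i$ be the ironed virtual valuation function, and call $w_i=\max\{\bar\phi_i(v_i),0\}$ the *weight* of bidder $i$. It is a nonincreasing function $w_i(q_i)$ of the uniformly distributed *quantile* $q_i=1-F_i(v_i)$. We use three results of Myerson [13].

- **(M1)** The optimal expected revenue is $\mathrm{OPT}=\mathbb E f(w)$.
- **(M2)** Suppose a monotone allocation rule depends only on the numbers $\bar\phi_i(v_i)$, and each winner pays the infimum of the winning bids in her support. This auction is truthful, and its expected revenue is the expected sum of the winners' ironed virtual values.
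- **(M3)** In every Bayes–Nash equilibrium of an interim individually rational mechanism, the expected revenue is at most the expected weight of the winners.

All of our approximation results also hold for welfare, by taking $w_i=v_i$.

**Level Auctions.** In a *$t$-level auction*, bidder $i$ has $t$ thresholds and scores $0=s_{i,0}\le s_{i,1}\le\dots\le s_{i,t}$. Her *level* is the number $\tau$ of thresholds that her bid meets, and her score is $s_{i,\tau}$. The auction serves a feasible set of maximum total score. Ties are broken by a fixed order that prefers smaller sets, so a bidder with score 0 never wins. Each winner pays her lowest winning bid, which is one of her thresholds.

The auction has *common scores* $\Phi$ if $s_{i,\tau}=\Phi_\tau$ for all $i$. Up to a dummy threshold at 0, this is the class of [12, Section 6].

We specify a bidder's levels by partitioning the weight axis $[0,\infty)$ into at most $t+1$ intervals, the first being level 0. This determines thresholds on $v_i$ up to a null event. Winners have positive weight, so by (M2) the revenue is their expected weight. The *calibrated* auction for given partitions uses the scores $s_{i,\tau}=\mathbb E[w_i\mid\text{level }\tau]$ for $\tau\ge1$, ignoring levels of probability zero. If $Y_i$ is the random score of bidder $i$, then by independence this auction has revenue $\mathbb E f(Y)$.

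**Critical Weights and Permeability.** Fix a deterministic rule $S^*(w)$ that selects a feasible set of maximum weight. The *critical weight* of bidder $i$ is
$$\theta_i=\max_{S\in\mathcal X:\,i\notin S}w(S)-\max_{S\in\mathcal X:\,i\in S}w(S\setminus\{i\})\ \ge 0 .$$
It depends only on $w_{-i}$. Bidder $i$ belongs to $S^*(w)$ if $w_i>\theta_i$, and does not if $w_i<\theta_i$. For $p\ge1$, the environment is *$p$-permeable* if $\theta(S)\le p f(w)$ for all $w$ and all $S\in\mathcal X$. The following examples are standard.

**Proposition 2.1.** *An environment of rank $k$ is $k$-permeable. An intersection of $p$ matroids is $p$-permeable.*

*Proof.* The first claim holds because $\theta_i\le f(w)$. For the second, let $T=S^*(w)$, so that $\theta_i\le w_i$ on $T$. In each matroid, extend $S$ and $T$ to bases of $S\cup T$ and apply bijective basis exchange [4]. Each $i\in S\setminus T$ can then be added to $T$, either outright or after deleting a partner in $T\setminus S$, and the partners are distinct. Hence $\theta_i$ is at most the total weight of the partners of $i$ in the $p$ matroids. Each member of $T$ is charged at most $p$ times. ∎

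Define
$$x_i(u)=\Pr[i\in S^*(u,w_{-i})],\qquad \hat x_i(q)=x_i(w_i(q)),\qquad z_i=\mathbb E\theta_i .$$
The function $x_i$ is nondecreasing. In a $p$-permeable environment,
$$\sum_i\mathbb E[w_ix_i(w_i)]=\mathrm{OPT},\qquad \sum_i z_i\,\mathbb E[x_i(w_i)]\le f(z)\le p\cdot\mathrm{OPT}.\tag{1}$$
By Markov's inequality, $x_i(u)\ge\frac12$ whenever $u>0$ and $u\ge2z_i$.

## 3 Downward-Closed Environments

Section 3.1 proves the upper bound on the loss in Theorem 1.1(a). Section 3.2 treats common scores and derives a bound on the pseudo-dimension.

### 3.1 The Representation Error of $t$-Level Auctions

Pooling two weights in one level is costly only if they differ both in size and in probability of winning. We control each of these differences on a logarithmic scale.

**Theorem 3.1.** *In a $p$-permeable environment, for every product distribution, some $t$-level auction has revenue at least*
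$$\Big(1-100\,\frac{\ln(2p+1)}{t}\min\Big\{1,\frac{\ln(n+1)}{t}\Big\}\Big)\mathrm{OPT}.$$

The first lemma reduces the problem to one bidder at a time.

**Lemma 3.2.** *(i) Let $Y_1,\dots,Y_n$ be independent and nonnegative, and let $y_i$ be any function such that $y_i(q_i)$ is distributed as $Y_i$. Then*
$$\mathbb E f(Y)\ge\sum_i\int_0^1y_i(q)\hat x_i(q)\,dq .$$
*(ii) If level 0 is $\{0\}$ for every bidder, the calibrated auction has revenue at least $\mathrm{OPT}-\sum_iL_i$, where*
$$L_i=\tfrac12\,\mathbb E\big[(w_i-w_i')(x_i(w_i)-x_i(w_i'))\big]$$
*and $w_i'$ is a conditionally independent copy of $w_i$ given its level.*

*Proof.* For (i), take $Y_i=y_i(q_i)$ and evaluate $Y$ on the feasible set $S^*(w(q))$. For (ii), apply (i) with $Y_i=\mathbb E[w_i\mid\text{level}]$. By (1), the loss is at most $\sum_i\mathbb E[(w_i-Y_i)x_i(w_i)]$. The $i$th term is the expected conditional covariance of $w_i$ and $x_i(w_i)$, which equals $L_i$. ∎

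If $z_i=0$, then $x_i=1$ on $(0,\infty)$, and the partition into $\{0\}$ and $(0,\infty)$ gives $L_i=0$. We always use that partition for such bidders. When discussing a single bidder we therefore assume $z_i>0$ and drop the subscript.

We repeatedly use the following fact. Suppose two monotone functions on an interval have ranges of lengths at most $a$ and $b$. Then the interval splits into at most $2m-1$ subintervals on which they vary by at most $a/m$ and $b/m$. The next lemma applies this to large weights, and it is what removes the dependence on the range of the valuations.

**Lemma 3.3.** *For every integer $m\ge1$, the ray $[2z,\infty)$ splits into at most $2m-1$ intervals such that, for $u<u'$ in the same interval,*
$$(u'-u)(x(u')-x(u))\le u'x(u')/m^2 .$$

*Proof.* Let $P(u)=\mathbb E[\theta\cdot\mathbf 1\{\text{the bidder is in }S^*\text{ at weight }u\}]$. This is nondecreasing and lies in $[0,z]$. If the bidder wins at $u'$ but not at $u$, then $\theta\ge u$. Hence $P(u')-P(u)\ge u(x(u')-x(u))$. Split the ray so that $1/u$ varies by at most $1/(2zm)$ and $P$ by at most $z/m$. Then
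$$\frac{(u'-u)(x(u')-x(u))}{u'}=\Big(\frac1u-\frac1{u'}\Big)\,u\,(x(u')-x(u))\le\frac1{2m^2}\le\frac{x(u')}{m^2}.\qquad∎$$

*Proof of Theorem 3.1.* The claim is vacuous for $t=1$. Otherwise let $m=\lfloor(t+2)/4\rfloor\ge t/5$. For each bidder put
$$U(u)=u+z/p,\qquad V(u)=x(u)+1/n .$$
On $(0,2z)$, the ranges of $\ln U$ and $\ln V$ have lengths at most $\ln(2p+1)$ and $\ln(n+1)$. Split $(0,2z)$ according to these two functions, split $[2z,\infty)$ by Lemma 3.3, and let level 0 be $\{0\}$. This uses at most $4m-1\le t+1$ intervals. Set
$$\delta=\frac{\ln(2p+1)}m\min\Big\{1,\frac{\ln(n+1)}m\Big\}\ \ge\ \frac1{m^2}.$$

For $u<u'$ in the same interval,
$$(u'-u)(x(u')-x(u))\le\delta\,U(u')V(u').$$
Above $2z$ this follows from Lemma 3.3. Below $2z$ it follows by applying $1-a/b\le\min\{1,\ln(b/a)\}$ to $U$ and to $V$. Consequently $L_i\le\delta\,\mathbb E[U_i(w_i)V_i(w_i)]$.

Finally,
$$\sum_i\mathbb E\big[(w_i+z_i/p)(x_i(w_i)+1/n)\big]\le4\,\mathrm{OPT}.$$
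Two of the four terms are bounded by (1), and the other two by $\mathbb Ew_i\le\mathrm{OPT}$ and $z_i\le p\cdot\mathrm{OPT}$. By Lemma 3.2, the loss is at most $4\delta\cdot\mathrm{OPT}$. ∎

### 3.2 Common Scores and the Pseudo-Dimension

We next show that the part of the bound that is independent of $n$ needs only one fixed score vector.

**Theorem 3.4.** *For all integers $k,m\ge1$ there is a score vector $\Phi$ with $O(m\log 2k)$ entries such that, for every environment of rank at most $k$ and every product distribution, some level auction with common scores $\Phi$ has revenue at least $(1-3/m)\,\mathrm{OPT}$.*

*Proof.* Let $\epsilon=1/m$. The entries of $\Phi$ are the numbers $((1+\epsilon)^j-1)/k$, for integers $j\ge0$, that are less than 2, together with $2m/j$ for $j=1,\dots,m$. Choose units so that $\mathbb Ef(w)=1$, and give weight $u$ the largest score $g(u)\le u$. Then
$$u-g(u)\le\epsilon(u+1/k)\quad(u<2),\qquad \frac1{g(u)}-\frac1u\le\frac\epsilon2\quad(u\ge2).$$
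The winning set $\hat S$ maximizes total score, so
$$w(S^*)-w(\hat S)\le\sum_{i\in S^*\setminus\hat S}\big(w_i-g(w_i)\big).$$
Bidders with $w_i<2$ contribute at most $\epsilon(f(w)+1)$, whose mean is $2\epsilon$.

If $w_i\ge2$ and $i\notin\hat S$, then some feasible set avoiding $i$ has weight at least $g(w_i)$. Given $w_i$, this has probability at most $1/g(w_i)$. The expected contribution of this case for bidder $i$ is therefore at most
$$\mathbb E\Big[\frac{w_i-g(w_i)}{g(w_i)};\ w_i\ge2\Big]\le\frac\epsilon2\,\mathbb E[w_i;\ w_i\ge2].$$
With probability at least $\frac12$, independently of $w_i$, all other weights are below 2. Hence $\sum_i\mathbb E[w_i;w_i\ge2]\le2\,\mathbb E\max_iw_i\le2$. The total loss is at most $3\epsilon$. ∎

Combining the two theorems gives a class whose complexity does not depend on the range of the valuations. Recall that the pseudo-dimension of a class is the largest number of valuation profiles, with revenue targets, such that every subset of the targets is exactly the subset met by some auction.

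**Corollary 3.5.** *For every $p$-permeable environment, $p\le n$, and every $\epsilon\in(0,\frac12)$, there is a class of truthful auctions that contains a $(1-\epsilon)$-optimal auction for every product distribution and has pseudo-dimension $O(nt\log(n/\epsilon))$, where*
$$t=O\Big(\min\Big\{\frac{\log 2p}{\epsilon},\sqrt{\frac{\log 2p\,\log n}{\epsilon}}\Big\}\Big).$$

*Proof.* Take the calibrated auction of Theorem 3.1 with loss at most $\epsilon/2$. The rounding in Theorem 3.4 applies to any independent nonnegative variables, so apply it to the scores $Y_i$ with $m=\lceil6/\epsilon\rceil$. The result is a $(1-\epsilon)$-optimal $t$-level auction all of whose scores are entries of $\Phi$.

We count the labelings induced by such auctions as in [12]. On $M$ profiles there are at most $|\Phi|^{nt}$ choices of scores and $(M+1)^{nt}$ placements of thresholds among the bids. Given both, each revenue is a fixed linear function of the $nt$ thresholds, which yields at most $(M+1)^{nt}$ labelings. Shattering thus requires $2^M\le(|\Phi|(M+1)^2)^{nt}$. ∎

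## 4 $t$-Level Matroid Auctions

The factor $\log n$ in Theorem 3.1 pays for types that win with very small probability. This section shows that such types contribute little in a matroid.

**Theorem 4.1.** *In every matroid environment, for every product distribution, some $t$-level auction has revenue at least $(1-125/t^2)\,\mathrm{OPT}$.*

The order $1/t^2$ is tight already for two bidders and one item [3]. In this section, $S^*$ is the greedy algorithm that scans the pairs $(w_i,i)$ in decreasing lexicographic order $\succ$, and $\mathrm{rk}$ is the rank function.

**Lemma 4.2.** *For all $c\in\mathbb R^n_{\ge0}$ and $\delta>0$,*
$$\sum_ic_i\,\mathbb E[x_i(w_i);\ x_i(w_i)\le\delta]\le\delta f(c).$$

*Proof.* Since $f(c)=\int_0^\infty\mathrm{rk}\{i:c_i>s\}\,ds$, we may take $c$ to be the indicator of a set $T$. Discard the bidders for whom $\{u:x_i(u)\le\delta\}$ is empty. For each remaining $i\in T$, choose $d_i$ in this set. It suffices to bound by $\delta\,\mathrm{rk}(T)$ the expected number of $i\in T\cap S^*$ with $w_i\le d_i$, because we can then let $[0,d_i]$ exhaust the set.

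Let $A(u,i)=\{j\ne i:(w_j,j)\succ(u,i)\}$. Bidder $i$ wins at weight $u$ exactly when $A(u,i)$ does not span $i$. Let $B$ be the greedy basis of $T$ for the pairs $(d_i,i)$. Let $B'$ consist of those $b\in B$ not spanned by $A(d_b,b)$. Then
$$\mathbb E|B'|=\sum_{b\in B}x_b(d_b)\le\delta\,\mathrm{rk}(T).$$

Consider $i\in T\cap S^*$ with $w_i\le d_i$. It is spanned by the elements $b\in B$ with $(d_b,b)\succeq(d_i,i)$, and each of these has $A(d_b,b)\subseteq A(w_i,i)$. So $B'\cup A(w_i,i)$ spans $i$, although $A(w_i,i)$ does not.

As $A$ runs through the prefixes of the greedy order, the nonnegative quantity $\mathrm{rk}(A\cup B')-\mathrm{rk}(A)$ starts at $|B'|$ and never increases. It drops by one at every such $i$. There are thus at most $|B'|$ of them. ∎

*Proof of Theorem 4.1.* For $x\in[0,1]$ we have $\sqrt x=x+\frac12\int_0^1x\,\mathbf 1\{x\le\delta\}\,\delta^{-3/2}\,d\delta$. Lemma 4.2 and (1), with $p=1$, give
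$$\sum_iz_i\,\mathbb E\sqrt{x_i(w_i)}\le2f(z)\le2\,\mathrm{OPT}.$$
Proceed as in Theorem 3.1, but split $(0,2z)$ according to the functions $u$ and $\sqrt{x(u)}$. Within each of these intervals,
$$(u'-u)(x(u')-x(u))\le\frac{2z}{m^2}\Big(\sqrt{x(u)}+\sqrt{x(u')}\Big).$$
Together with Lemma 3.3, this gives $m^2L_i\le2z_i\,\mathbb E\sqrt{x_i(w_i)}+\mathbb E[w_ix_i(w_i)]$. The loss is at most $5\,\mathrm{OPT}/m^2\le125\,\mathrm{OPT}/t^2$. ∎

## 5 Auctions with Few Levels

Theorem 3.1 says nothing when $t$ is much smaller than $\log p$. A bidder then cannot distinguish all the scales of weight that matter, so we assign different scales to different bidders.

**Theorem 5.1.** *Let $K\ge2$ be an integer with $K^{Kt-1}\ge4p$. In a $p$-permeable environment, for every product distribution, some $t$-level auction has revenue at least $\mathrm{OPT}/(16K)$.*

*Proof.* Fix a bidder with $z>0$. Let $u_j=K^jz/(2p)$ for $0\le j<Kt$, let $u_{Kt}=\infty$, and let $B_j=[u_j,u_{j+1})$. Choose a residue $r$ modulo $K$ uniformly, independently for each bidder. Cut the weight axis at the $t$ points $u_j$ with $j\equiv r$.

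Let $Y$ be the bidder's calibrated score, which depends on both $r$ and $w$. Let $y$ be the nonincreasing function for which $y(q)$ is distributed as $Y$. For each $j$ with $\Pr[w\in B_j]>0$, define
$$a_j=\Pr[w\ge u_j],\qquad b_j=\mathbb E[w\mid w\in B_j],\qquad I_j=\int_0^{a_j/K}\hat x(q)\,dq .$$

If $r\equiv j$ and $w\ge u_j$, then $Y\ge b_j$. Hence $y(q)\ge b_j$ for $q<a_j/K$. Also $b_{j'}\ge2b_j$ whenever $j'\ge j+2$, so any subfamily of the $b_j$ sums to at most four times its largest member. It follows that
$$\int_0^1y\hat x\ \ge\ \frac14\sum_jb_jI_j.\tag{2}$$

We claim that
$$\mathbb E[wx(w);\ w\in B_j]\le2Kb_jI_j.\tag{3}$$
For $j=Kt-1$ we have $u_j\ge2z$, so $I_j\ge a_j/(2K)$, while the left side is at most $a_jb_j$. For smaller $j$, split the expectation by quantile. Quantiles below $a_j/K$ contribute at most $u_{j+1}I_j\le Kb_jI_j$. At all other quantiles $\hat x\le KI_j/a_j$, since $\hat x$ is nonincreasing. They contribute at most $(KI_j/a_j)\,a_jb_j$. This proves (3).

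By (2) and (3),
$$\int_0^1y\hat x\ \ge\ \frac1{8K}\,\mathbb E[wx(w);\ w\ge u_0]\ \ge\ \frac1{8K}\Big(\mathbb E[wx(w)]-\frac z{2p}\,\mathbb E[x(w)]\Big).$$
The final bound also holds when $z=0$, since then $\int y\hat x=\mathbb E[wx(w)]$. Sum over the bidders and apply (1) and Lemma 3.2(i). The revenue averaged over the residues is at least $\mathrm{OPT}/(16K)$, so some choice of residues attains this. ∎

## 6 Lower Bounds

This section matches Theorems 3.1 and 5.1. Section 6.1 removes incentives from the problem, and Sections 6.2 and 6.3 give one construction for each regime.

### 6.1 From Mechanisms to Interval Protocols

In a *protocol*, each bidder simultaneously sends one of $t+1$ messages, depending on her quantile, and a feasible set is chosen from the messages. Randomization is allowed. The *value* of a protocol is the expected weight of the chosen set. An *interval protocol* is a deterministic protocol in which each message corresponds to an interval of weights.

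**Lemma 6.1.** *Let $w_1,\dots,w_n$ be independent, bounded and nonnegative, with $\mathbb Ef(w)>0$. Suppose that every interval protocol has value at most $\beta\,\mathbb Ef(w)$. Then for every $\beta'>\beta$ there are regular valuation distributions for which every interim individually rational mechanism with $t+1$ actions per bidder earns at most $\beta'\,\mathrm{OPT}$ in every Bayes–Nash equilibrium.*

*Proof.* We first show, as in [2, 3], that the hypothesis covers all protocols. By averaging, it suffices to treat deterministic ones. Fix the decision rule and the strategies of all bidders but one. If she has weight $u$ and sends message $\tau$, the conditional value is an affine function of $u$. Let her send the best message, breaking ties by index. Her messages now correspond to intervals, and the value has not decreased. Repeat this for each bidder.

Next write $w_i=w_i(q_i)$ with $w_i(\cdot)$ nonincreasing. Approximate it within $\eta$ in $L^1$ by a positive smooth function $\tilde w_i$ with negative derivative on $[0,1]$. This changes $\mathbb Ef$ and the value of every protocol by at most $n\eta$.

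Define $v_i(q)=\int_0^1\tilde w_i(qs)\,ds$. Then $v_i'<0$ and $(qv_i(q))'=\tilde w_i(q)$. So $v_i(q_i)$ has a continuous positive density and is regular, with virtual value $\tilde w_i(q_i)$. Every equilibrium is a protocol, so (M1) and (M3) finish the proof for small $\eta$. ∎

The lemma applies in particular to $t$-level auctions, where an action is a level.

### 6.2 The Case of Many Levels

**Theorem 6.2.** *For $n\ge8$, $2\le k\le n$ and $t\ge1$, there is an instance with at most $n$ bidders and rank at most $k$ in which every interval protocol loses a fraction*
$$\Omega\Big(\min\Big\{1,\frac{\log k}t\Big\}\min\Big\{1,\frac{\log n}t\Big\}\Big)$$
*of $\mathbb Ef(w)$.*

In the construction, one randomly determined *leader* dictates the size of the groups in which the other bidders compete. Each size makes a different range of quantiles relevant. A bidder must therefore spread her thresholds over all of these ranges.

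*Proof.* Let
$$D=\min\{t,\lfloor\log_8n\rfloor\},\qquad N=4^D,\qquad \alpha=\min\Big\{\frac12,\frac{\log k}{2D}\Big\}.$$
Place $N$ *followers* on a cycle. A follower with quantile $q$ has weight $\min\{1,(Nq)^{-\alpha}\}$. For $d=1,\dots,D$, let $\mu_d=(2^d/N)^\alpha$ and $r_d=\lfloor1/\mu_d\rfloor$. Then
$$\tfrac12\le r_d\mu_d\le1,\qquad r_d2^d\le N,\qquad r_d<N^\alpha\le k .$$

A *window* $\omega$ consists of a depth $d$ and a starting position on the cycle. It defines $r_d$ consecutive disjoint *groups*, each of $2^d$ consecutive followers. Each of the $DN$ windows has its own leader, whose weight is 23 with probability $1/(DN)$ and 0 otherwise.

The feasible sets are the subsets of sets consisting of a window's leader and one follower from each of its groups. The rank is at most $k$, and there are $(D+1)N\le8^D\le n$ bidders.

*Step 1: the followers rarely outweigh a leader.* Let $W_\omega$ be the sum of the largest weights in the groups of $\omega$, and let $W=\max_\omega W_\omega$. Fix a window of depth $d$ and write $\mu=\mu_d$ and $h=\ln(N/2^d)\ge D\ln2$.

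For a group with smallest quantile $q$, put $y=\max\{0,\ln(1/(2^dq))\}$. Then $\Pr[y>s]\le e^{-s}$ for $s\ge0$. The largest weight $\zeta$ in the group satisfies
$$\zeta\le\min\{1,\mu e^{\alpha y}\}\le\mu+y/h,$$
by convexity and $\mu e^{\alpha h}=1$. With $\gamma=h/4$,
$$\mathbb Ee^{\gamma\zeta}\le1+\mathbb E[\gamma\zeta e^{\gamma\zeta}]\le1+\gamma\mu e^{\gamma\mu}\,\mathbb Ee^{3y/4}\le1+4\gamma\mu e^{\gamma\mu}\le e^{5\gamma\mu}.$$
The groups are independent, so $\Pr[W_\omega>5+s]\le e^{-\gamma s}\le2^{-Ds/4}$. A union bound over at most $8^D$ windows gives $\Pr[W>17+s]\le2^{-s/4}$. In particular,
$$\Pr[W\le21]\ge\tfrac12,\qquad \mathbb Ef(w)\le23+\mathbb EW\le46 .$$

*Step 2: the loss decomposes over groups.* Fix an interval protocol and a window $\omega$ of depth $d$. Condition on its leader being the only leader of positive weight. These events are disjoint for different windows, and each has probability at least $1/(eDN)$.

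For a group $\Gamma$ of $\omega$, define its *regret* $\Delta_\Gamma$ as follows. If the leader of $\omega$ and a member of $\Gamma$ are both served, it is the largest weight in $\Gamma$ minus that member's weight. Otherwise it is the largest weight in $\Gamma$.

When $W\le23$, the protocol loses at least $\sum_\Gamma\Delta_\Gamma$. Indeed, $f(w)\ge23+W_\omega$. A feasible set containing the leader is confined to $\omega$, and any other feasible set has weight at most 23.

*Step 3: the regret of one group.* Let $Q_d=(2^{-d-1},2^{-d}]$. For distinct $a,b\in\Gamma$, let $E_{ab}$ be the event that

1. $q_a,q_b\in Q_d$;
2. every other member of $\Gamma$ has quantile above $2^{-d}$; and
3. $W\le21$ when the weights of $a$ and $b$ are replaced by zero.

These events are disjoint for different unordered pairs in $\Gamma$, and each implies $W\le23$. Conditions 2 and 3 are independent of $(q_a,q_b)$. Condition 2 has probability at least $\frac14$, and conditioning on it only lowers weights stochastically. So conditions 2 and 3 hold together with probability at least $\frac18$. Fix all other quantiles so that they do.

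Let $t_{a,d}$ count the cut points of $a$, in quantile space, that lie in the interior of $Q_d$. Then $\sum_dt_{a,d}\le t$. These points split $Q_d$ into $t_{a,d}+1$ pieces. Consider a piece of length $\ell$, and fix $q_b$ in it.

The outcome is constant as $q_a$ ranges over the piece. If it serves both the leader and $b$, then $\Delta_\Gamma\ge(w_a-w_b)^+$. Otherwise $\Delta_\Gamma\ge(w_b-w_a)^+$. On $Q_d$ the weight decreases at rate at least $\alpha\mu_d2^d$. The integral of $\Delta_\Gamma$ over $q_a,q_b$ in the piece is therefore at least
$$\alpha\mu_d2^d\int_0^\ell\frac{\min\{s,\ell-s\}^2}2\,ds=\frac{\alpha\mu_d2^d\ell^3}{24}.$$
By convexity, the cubes of the lengths sum to at least $|Q_d|^3/(1+t_{a,d})^2$. Hence
$$\mathbb E[\Delta_\Gamma;\ E_{ab}]=\Omega\Big(\frac{\alpha\mu_d\,4^{-d}}{(1+t_{a,d})^2}\Big).$$

*Step 4: summing.* Sum over the ordered pairs of each group, which counts each event twice, and then over the $r_d$ groups. The conditional expected loss is $\Omega(\alpha)$ times the average of $(1+t_{a,d})^{-2}$ over the followers $a$ of $\omega$.

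For a uniform window and a uniform follower in it, the pair $(a,d)$ is uniform, by rotational symmetry. By Jensen's inequality and $D\le t$, the expected loss is
$$\Omega\big(\alpha(1+t/D)^{-2}\big)=\Omega\big(\min\{D^2,D\log k\}/t^2\big).$$
If $D=t$, this is $\Omega(\min\{1,(\log k)/t\})$. Otherwise $D\ge(\log n)/6\ge(\log k)/6$, and it is $\Omega(\log k\log n/t^2)$. ∎

### 6.3 The Case of Few Levels

In the preceding instance, a constant fraction of the optimum is available from the leaders alone. To force a vanishing fraction, we let the winners at each scale act as leaders for all later scales.

**Theorem 6.3.** *For all integers $K\ge8$ and $t\ge1$, there is an instance with at most $K^{8Kt}$ bidders and i.i.d. weights in which every interval protocol has value at most $(160/K)\,\mathbb Ef(w)$.*

We need two standard maximal inequalities. Let each of $X_1,\dots,X_M$ be a sum of independent indicators, with arbitrary dependence between the sums. Then
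$$\mathbb E\max_h(X_h-2\,\mathbb EX_h)^+\le\ln(1+M),\qquad \mathbb E\min_hX_h\ge(1-\tfrac1e)\min_h\mathbb EX_h-\ln M.\tag{4}$$
Both follow from Jensen's inequality and $\mathbb Ee^{\pm X_h}\le\exp((e^{\pm1}-1)\,\mathbb EX_h)$.

*Proof of Theorem 6.3.* Let $J=Kt$, $R=K^2$ and $n=R^{4J-1}$. For $j=1,\dots,J$, a bidder has weight $R^{-j}$ with probability $\pi_j=R^{2j-4J}$. With the remaining probability, which exceeds $R^2\pi_J$, she has weight $R^{-J-1}$.

The environment is described by a tree with depths $1,\dots,J$. A node $h$ of depth $j$ carries a set $B_h$ of $R^{4J-j}$ bidders, and the root carries everyone. The set $B_h$ is divided into $R^j$ *rows* of size $1/\pi_j$, and each row into $K$ equal *cells*. A *choice* at $h$ selects one cell from each row. If $j<J$, each choice leads to its own child, whose set is a subset of $B_h$ specified in Step 1.

A feasible set is formed by making a choice at the root, moving to the corresponding child, and continuing through a choice at depth $J$. It takes at most one bidder from each selected cell.

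Let $M_j$ be the number of nodes of depth $j$. Then $M_j\le K^{2R^{j-1}}$, so
$$\ln(1+M_j)\le R^j/K .$$
The whole tree has at most $\exp(R^J)$ nodes.

*Step 1: choosing the sets.* Working down from the root, let each child's set be an independent uniform subset of its parent's set, of the prescribed size. For a set $A$ of bidders, call a non-root node *$A$-biased* if the density of $A$ in its set exceeds the density in its parent's set by more than $1/(KJ)$.

Condition on all sets drawn before $B_h$. By Hoeffding's inequality for sampling without replacement [11], the node $h$ is $A$-biased with probability at most
$$\exp\big(-2|B_h|/(KJ)^2\big)\le\exp(-2R^J).$$
The probability that some $A$ has at least $n$ biased nodes is thus at most $2^n(e^{R^J}e^{-2R^J})^n<1$. Fix a tree in which every $A$ has fewer than $n$ biased nodes.

*Step 2: the optimum.* A row of depth $j$ contains a bidder of weight exactly $R^{-j}$ with probability at least $1-1/e$. By (4), the minimum number of such rows over all nodes of depth $j$ has expectation at least
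$$\big((1-1/e)^2-1/K\big)R^j\ge R^j/4 .$$
Walk down the tree, taking one such bidder from every such row. Bidders taken at different depths have different weights and so are distinct. Hence $\mathbb Ef(w)\ge J/4$.

*Step 3: rounding a protocol.* Fix an interval protocol. Let $Z_i$ be the smallest weight in the support that has the same message as $w_i$. The contributions of successive weights to the mean grow by a factor of at least $R$ as the weight decreases. Therefore $\mathbb E[w_i\mid w_i\ge u]\le2u$ for every $u$ in the support. It follows that $\mathbb E[w_i\mid\text{message}]\le2Z_i$, so the protocol has value at most $2\,\mathbb Ef(Z)$.

For $l\le J$, let $A_l$ be the set of bidders for whom $R^{-l}$ is a possible value of $Z_i$. Each bidder lies in at most $t$ of these sets, since one of her messages has $Z_i=R^{-J-1}$. Call a node *special* if it is $A_l$-biased for some $l$. There are fewer than $nJ$ special nodes, and they do not depend on the realized weights.

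*Step 4: bounding $f(Z)$.* Consider a feasible set $S$ with path $h_1,\dots,h_J$. Let $s$ be the depth of the last special node on the path, or $s=1$ if there is none. Let $a_l$ be the density of $A_l$ in $B_{h_s}$, so that $\sum_la_l\le t$.

For $l\le J$, we count the members of $S$ with $Z_i=R^{-l}$. At most $2R^{l-1}$ of them are taken at depths below $l$. Call the others *late*. Every late bidder has $w_i\ge R^{-l}$, an event of probability at most $2\pi_l$ for a fixed bidder. Note that $\pi_l|B_{h_l}|=R^l$.

- **Case $l\ge s$.** The late bidders lie in $A_l\cap B_{h_l}$. No node after $h_s$ is special, so this set has density at most $a_l+1/K$ in $B_{h_l}$. It belongs to a fixed family of at most $M_l$ sets. Apply (4) to the numbers of bidders with $w_i\ge R^{-l}$ in these sets. The number of late bidders is at most $4(a_l+1/K)R^l+\xi_l$, where $\xi_l\ge0$ does not depend on $S$ and $\mathbb E\xi_l\le R^l/K$.

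- **Case $l<s$.** The late bidders lie in the union of $B_{h_{l+1}}$ and the cells selected at $h_l$. This union has density at most $2/K$ in $B_{h_l}$. It is determined by $l$ and the special node $h_s$, so it belongs to a fixed family of fewer than $nJ$ sets. By (4), the number of late bidders is at most $8R^l/K+\xi_l'$, where $\xi'_l\ge0$ does not depend on $S$ and $\mathbb E\xi'_l\le\ln(nJ)$.

Since $|S|\le2R^J$, the bidders with $Z_i=R^{-J-1}$ contribute at most $2/R$. Multiplying the counts by $R^{-l}$ and summing gives
$$\mathbb Ef(Z)\le4t+\frac{9J}K+\frac{2(J+1)}R+\frac{2\ln(nJ)}R\le20t .$$
The last step uses $J=Kt$, $K\ge8$ and $\ln(nJ)\le9J\ln K$. The protocol thus has value at most $40t$, while $\mathbb Ef(w)\ge Kt/4$. ∎

We can now assemble the main theorem.

*Proof of Theorem 1.1.* By Proposition 2.1 we may take $p=k$. In (a), the upper bound is trivial for $t\le\log k$ and follows from Theorem 3.1 otherwise. The lower bound follows from Theorem 6.2 and Lemma 6.1.

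For the lower bound on $\rho$ in (b), apply Theorem 5.1 with the least $K$ such that $K\log K\ge2(\lambda+2)$. The upper bound is trivial for $\lambda<192$. Otherwise take the largest $K$ with $8K\log K\le\lambda$. Then $K\ge8$ and $K^{8Kt}\le k\le n$, so Theorem 6.3 and Lemma 6.1 apply. In both cases $K=\Theta((2+\lambda)/\log(2+\lambda))$. ∎

## Open Questions

Three questions remain.

1. Which families of environments have loss $O(1/t^2)$ uniformly in $n$? Matroids do, and environments of rank two do not. For bipartite matchings, Theorem 3.1 gives $O(1/t)$, and we do not know the true rate.
2. Theorem 4.1 uses bidder-specific scores. Does it hold for the matroid auctions of [12], which sort by level and break ties by one fixed order of the bidders?
3. Our lower bounds assume simultaneous messages. How many threshold queries per bidder are needed if the seller may choose them adaptively?
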